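# Contextual Pricing for Any Number of Linear Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the difficulty of contextual pricing depends on the number of buyers. In each of $T$ rounds, a seller posts a price for an adversarially chosen item $x_t\in[0,1]^d$. She learns only whether at least one of $b$ buyers with unknown linear valuations accepts. For one buyer the optimal regret is $\Theta_d(\log\log T)$. For arbitrarily many, Mao, Paes Leme and Schneider left a gap between $\Omega_d(T^{(d-1)/(d+1)})$ and $O_d(T^{(d-1)/d})$.

We show that for all $b\ge2$, $d\ge2$ and $T\ge 2$, the optimal regret is

$$\min\Big\{b^{\frac{d-2}{2d-2}}\,T^{\frac{d}{2d+2}},\ T^{\frac{d-1}{d+1}}\Big\}$$

up to factors polynomial in $d$ and $\log\min\{b,T\}$. In particular, a second buyer raises the regret from $\log\log T$ to $\Theta_d(T^{d/(2d+2)})$, and the smaller of the two earlier exponents is correct. One algorithm attains all these rates without knowing $b$. It extends to every smooth parametric family of valuations.

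## 1 Introduction

A seller who posts a price seldom knows who is looking at it. A sale shows that somebody was willing to pay, but not whether somebody else would have paid more. This matters for differentiated products, because the buyer with the highest value changes from product to product.

Optimal pricing is well understood for a single buyer. Kleinberg and Leighton [6] obtained regret $\Theta(\log\log T)$ for identical items. The same dependence on $T$ is achievable when the value is linear in the item's features [8, 13]. Mao, Paes Leme and Schneider [10] introduced the problem of pricing for a *population* of linear buyers. They proved an upper bound of $O_d(T^{(d-1)/d})$ and, using polynomially many buyers, a lower bound of $\Omega_d(T^{(d-1)/(d+1)})$. They asked for the right exponent. Their bounds also leave open how the regret passes from doubly logarithmic to polynomial as buyers are added.

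We work in their model. A population is a nonempty compact set $P\subseteq[0,1]^d$ with at most $b$ elements, where $b=\infty$ is allowed. In round $t$ the seller sees $x_t\in[0,1]^d$ and posts a price $y_t$. The item sells if $y_t\le\max_{v\in P}\langle v,x_t\rangle$, and the seller observes only whether it sold. Her regret is $\sum_t\max_{v\in P}\langle v,x_t\rangle$ minus her revenue. Throughout, $d\geq 2$, $T\ge2$, and

$$\rho(w)=w^{\frac{d-2}{2d-2}}\,T^{\frac d{2d+2}},\qquad \bar b=\min\big\{b,\ T^{\frac{d-1}{d+1}}\big\}.$$

Our results are the following.

- A randomized algorithm that is not told $b$ has expected regret $O(d^3\log^4(2\bar b)\,\rho(\bar b))$ (Corollary 9). For fixed $d$ it runs in time polynomial in $T$.

- For $b\ge2$, every algorithm has expected regret $\Omega(d^{-3}\rho(\bar b))$, even if it knows the sequence of items in advance (Theorem 7).

- The same upper bound in $b$ and $T$ holds for buyers from any smooth parametric family of valuations of $d-1$ features (Corollary 10). Affine buyers are thus the hardest such family.

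For fixed $b\ge2$ and $d$, the rate is exactly $T^{d/(2d+2)}$. For unbounded populations it is $\tilde\Theta_d(T^{(d-1)/(d+1)})$, which answers the question of [10] up to logarithmic factors. When $d=2$, two buyers already force the exponent $1/3$ of an infinite population. The polynomial rates come from anonymity: if each sale reveals which buyer valued the item most, the regret for fixed $b$ and $d$ is $O(\log T)$ (Proposition 11).

We derive the upper bounds from a more general problem, *pricing a convex function from binary feedback*. The central object is a *ladder*. This is a sequence of items in which each item could attract a higher bid from a buyer who outbids nobody on the earlier items. We prove that the longest ladders with margin $\delta$ have length $\Theta_d(\delta^{-d/2})$. The spherical codes used in [10] have size only $\Theta_d(\delta^{-(d-1)/2})$, and this difference produces the new exponents.

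Our algorithm partitions the set of (item, buyer) pairs at several resolutions. Occasional random tests identify the few cells that matter, and the algorithm then checks those cells exhaustively. Our lower bound places about $\bar b/2$ ladders side by side and hides one buyer at a random position in each.

Section 2 presents the algorithm, Section 3 proves the lower bound, and Section 4 gives the applications to pricing. The proofs for Section 2 are in Appendix A.

### 1.1 Related Work

This paper draws on two lines of work: contextual pricing, and online learning with one-sided feedback. For one linear buyer, Cohen, Lobel and Paes Leme [2] obtained logarithmic regret, and Paes Leme and Schneider [13] obtained doubly logarithmic regret. Liu, Paes Leme and Schneider [8] improved this to $O(d\log\log T+d\log d)$. They also bound the symmetric loss for any class in terms of its covering dimension, and show that no such bound exists for the pricing loss. Cosson et al. [3] give the optimal symmetric loss for one linear buyer. Lykouris et al. [9] study a different population model, in which one random buyer arrives in each round.

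In the apple tasting problem of Helmbold, Littlestone and Long [5], the safe action reveals nothing; see also Raman et al. [14]. From this literature we take the use of random tests and the test-or-miss argument in our lower bound. Our weight updates are variants of Littlestone's Winnow [7], and randomizing between two nearby guesses appears in [8]. Ladders are a one-sided relative of the eluder sequences of Russo and Van Roy [15]. Our count of cells uses Minty's parametrization [11] and follows the polytope approximation arguments of Dudley [4] and Bronshteyn and Ivanov [1].

### 1.2 Pricing a convex function from binary feedback

Write $n=d-1$, so that $\rho(w)=w^{(n-1)/(2n)}T^{(n+1)/(2n+4)}$. The Euclidean norm is $|\cdot|$. Fix a nonempty set of items $X\subseteq[0,1]^n$.

**Definition 1.** *A function $f:\mathbb R^n\to\mathbb R$ is admissible if it is convex, its subgradients lie in $[-1,1]^n$, and $f(X)\subseteq[0,1]$. A tangent at $x$ is an affine function $\ell\le f$ with $\ell(x)=f(x)$.*

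The adversary fixes an admissible $f$ and then chooses items $x_t\in X$, possibly depending on past play. The learner knows $T$ and posts prices $y_t\ge0$. If $y_t\le f(x_t)$, the price is *accepted* and the loss is $f(x_t)-y_t$. Otherwise it is *refused* and we charge a loss of $1$. This loss is at least the lost revenue and at most $1$.

**Dictionaries.** The learner is given a finite set $\Theta$ of functions on $X$, called *types*. A set $B\subseteq\Theta$ is an *$\eta$-approximation* if

$$f-\eta\le\max_{V\in B}V\le f\quad\text{on }X.$$

We assume that $\Theta$ contains the set $\mathcal L$ of affine functions whose $d$ coefficients are multiples of $1/(dT)$ in $[-d,d]$. Note that $|\mathcal L|\le(dT)^{3d}$. Rounding coefficients down to this grid lowers an affine function by at most $1/T$ on $[0,1]^n$.

Unsubscripted $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants.

## 2 Algorithms for pricing a convex function

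### 2.1 Ladders

Suppose the learner has verified the value of $f$ at some items. A new item needs checking if some buyer consistent with these values would pay substantially more for it than its true value. We first bound how often this can happen.

**Definition 2.** *A $\delta$-ladder for a function $F$ is a sequence $(x_1,\ell_1),\dots,(x_m,\ell_m)$ of points and affine functions such that $\ell_i(x_i)\ge F(x_i)+\delta$ for all $i$, and $\ell_i(x_j)\le F(x_j)$ for all $j<i$.*

**Lemma 3.** *Let $F:\mathbb R^n\to[0,\infty)$ be convex and let $\delta>0$. Consider a $\delta$-ladder for $F$ in which $x_i\in[-\frac12,\frac12]^n$, the slope of $\ell_i$ lies in $[-1,1]^n$, and $\ell_i(x_i)\le2n$. Its length is at most $(2000n^2/\delta)^{(n+1)/2}$.*

The proof tracks a smoothed gap $D$ between $F$ and the upper bound implied by the points seen so far. A step lowers $D$ on a thin tube. The tube can be short, but only where $D$ is small, and in the potential $\int\sqrt D$ these two effects cancel.

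### 2.2 Cells

For a real number $w\ge1$, called the *level*, let

$$g=\max\{1,\lfloor w^{1/n}/(16\sqrt n)\rfloor\},\qquad h=1/g\le32\sqrt n\,w^{-1/n}.$$

Divide $[0,1]^n$ into $g^n$ closed cubes $Q$ of side $h$, with centers $z_Q$. Divide $[-1,1]^n$ into $g^n$ closed cubes $A$ of side $2h$. Divide $[-n,2n]$ into $g^2$ closed intervals $I$ of length $3nh^2$.

The *cell* $(Q,A,I)$ consists of all pairs $(x,\ell)$ such that $x\in Q$, $\ell$ is affine with slope in $A$, and $\ell(z_Q)\in I$. If $x\in X$ and $\ell$ is a tangent at $x$, then $(x,\ell)$ lies in some cell. A cell containing such a pair is *live*. Level $1$ has a single cell, which is live.

**Lemma 4.** *For every admissible $f$ and every level $w$:*

*(a) There are at most $w^4$ cells, and at most $w$ are live.*

*(b) The set $\mathcal L$ contains a $(2^{11}n^2w^{-2/n}+1/T)$-approximation of size at most $w$.*

*(c) If the pairs $(x_i,\ell_i)_{i\le m}$ lie in one live cell and $(x_i,\ell_i-\epsilon)_{i\le m}$ is an $\epsilon$-ladder for $f$, then $m\le(2^{22}n^3w^{-2/n}/\epsilon)^{(n+1)/2}$.*

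### 2.3 The pricing algorithm

The algorithm runs in phases with budgets $W=1,2,4,\dots$, starting afresh each time. A phase uses the levels $w=1,2,4,\dots,W$ and the parameters

$$R=2W+2^{11}n^2\rho(W),\qquad q=\frac RT,\qquad \alpha=\frac RW\geq 2,\qquad \epsilon_w=\frac{qR}w.$$

Every type has a weight. The *base price* $p_t$ is the largest $p\ge0$ such that the types with $V(x_t)\ge p$ have total weight at least $1$. If there is no such $p$, then $p_t=0$. Two operations change these weights:

- *Delete*: set the weight of every type with $V(x_t)\ge p_t$ to zero.
- *Promote*: multiply the weight of every type with $V(x_t)>p_t$ by $\alpha$.

Every cell also has a weight. An affine function $\ell$ is *unrefuted* if $\ell(x_s)\le y_s$ for every earlier refusal $s$ in the phase. A level-$w$ cell *fires* in round $t$ if it contains a pair $(x_t,\ell)$ with $\ell$ unrefuted and $\ell(x_t)\ge p_t+3\epsilon_w$. A linear program decides whether a cell fires.

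---

**Algorithm 1** One phase with budget $W$.

---

1. If $q\log_2(2W)>1$, post price $0$ in all remaining rounds.
2. Give the types equal weights summing to $1$. Do the same for the cells of each level.
3. In each round, compute $p_t$. For each level $w$, compute the set $J_w$ of firing cells and its total weight $u_w$.
4. **Alarm round.** If some $u_w\ge1$, take the least such $w$. Put $\gamma=w/(Ru_w)$ if $w\geq2$, and $\gamma=0$ if $w=1$. Choose between the following with a fair coin.
   - Post $p_t$. If it is refused, delete, and multiply the weights in $J_w$ by $e^{\gamma}$.
   - Post $p_t+\epsilon_w$. If it is refused, multiply the weights in $J_w$ by $e^{-\gamma}$. If it is accepted, promote.
5. **Quiet round.** Otherwise, choose exactly one of the following.
   - With probability $q$ for each level $w\ge2$, post $p_t+3\epsilon_w$. If it is accepted, double the weights in $J_w$.
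   - With probability $q$, post $p_t+q$. If it is accepted, promote.
   - With the remaining probability, post $p_t$. If it is refused, delete.
6. End the phase after its $W$-th promotion.

---

**Lemma 5.** *For every admissible $f$, the expected loss of a phase is $O(R\log^2(2W))$.*

Informally, finding a gap of size $\epsilon_w$ by random tests costs $\epsilon_w/q=R/w$, so the learner can afford about $w$ such discoveries. For $w=W$ this is enough to learn the population. For smaller $w$ it is only enough to learn which cells of level $w$ are live. Once they are known, checking them exhaustively costs about $w(w^{-2/n}/\epsilon_w)^{(n+1)/2}$ by Lemma 4. This is at most $R$ exactly when $R\ge\rho(w)$.

The coin in step 4 handles one further issue. A refusal extends a ladder for $f$ only if the price was close to $f(x_t)$, and the learner cannot tell whether it was. When both candidate prices are too high, the factors $e^{\gamma}$ and $e^{-\gamma}$ leave the expected logarithm of each cell's weight unchanged.

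**Theorem 6.** *Suppose $|\Theta|\le(dT)^k$ for a positive integer $k$, and the admissible function $f$ has a $1/T$-approximation of size at most $b$ (take $b=\infty$ if it has none). Running Algorithm 1 with $W=1,2,4,\dots$ gives expected loss*

$$O\big((k+d^2\sqrt k)\,\log^4(2k\bar b)\,\rho(\bar b)\big).$$

## 3 Lower bounds for pricing a convex function

We now show that the dependence on $b$ and $T$ is necessary already for linear buyers.

**Theorem 7.** *Let $b\ge2$. There is a fixed sequence of $T$ items in $[0,1]^d$ on which every randomized algorithm has expected regret $\Omega(d^{-3}\rho(\bar b))$ against some population of at most $b$ linear buyers.*

The proof uses the following ladder, which also shows that the exponent in Lemma 3 is tight.

**Lemma 8.** *For each integer $r\ge1$, there is a sequence of $r^{n+1}$ points $a_i\in\mathbb R^n$ and affine functions $\psi_i$ with $\psi_i(a_i)=1/(2r^2)$ and $\psi_i(a_j)\le0$ for $j<i$. Moreover, $|a_i|\le n$ and the slope of $\psi_i$ lies in $[0,1]^n$.*

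*Proof.* For $y\in\{0,\frac1r,\dots,\frac{r-1}r\}^{n-1}$ and $s\in\{0,\dots,r^2-1\}$, put

$$a_{y,s}=\Big(y,\ \frac s{2r^2}-\frac{|y|^2}2\Big),\qquad \psi_{y,s}(a)=\langle(y,1),a-a_{y,s}\rangle+\frac1{2r^2}.$$

List the pairs $(y,s)$ in nondecreasing order of $s$. If $(y',s')$ precedes $(y,s)$, then

$$\psi_{y,s}(a_{y',s'})=\frac1{2r^2}-\frac{s-s'}{2r^2}-\frac{|y-y'|^2}2\le0.$$

Finally, $|a_{y,s}|^2\le n-1+n^2/4\le n^2$. $\square$

*Proof of Theorem 7.* **Parameters.** Let

$$w=\max\{1,\lfloor\bar b/2\rfloor\},\qquad \mu=\Big(\frac T2\,w^{-\frac{n+2}n}\Big)^{\frac{n+1}{2n+4}}.$$

Since $\bar b/4\le w\le(T/2)^{n/(n+2)}$, we have $\mu\ge1$ and $\rho(\bar b)/4\le w\mu\le T/2$. Put

$$m=\lfloor2\mu\rfloor\ge2,\qquad r=\lceil m^{1/(n+1)}\rceil,\qquad h=1/\lceil w^{1/n}\rceil,\qquad L=\lfloor T/(wm)\rfloor\geq 1.$$

**Items.** Choose $w$ distinct centers $z_1,\dots,z_w$ of cubes in the grid of side $h$ on $[0,1]^n$. Region $j$ consists of the points $z_j+\frac h{4n}a_i$ for $i=1,\dots,m$, with $a_i$ from Lemma 8. They lie within distance $h/4$ of $z_j$.

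Present the regions one after another, and the points of each region in order. Each point $x$ is presented as the item $(x,1)$ for a block of $L$ rounds. Any remaining rounds use the zero item.

**Buyers.** Draw $I_1,\dots,I_w$ independently and uniformly from $\{1,\dots,m\}$. Region $j$ has a visible buyer $\tau_j$ and a hidden buyer $\phi_j$:

$$\tau_j(x)=\langle z_j,x\rangle-\frac{|z_j|^2}2,\qquad \phi_j(x)=\tau_j(x)+\frac{h^2}{18n^2}\,\psi_{I_j}\Big(\frac{4n(x-z_j)}h\Big).$$

By Lemma 8, $|\psi_i(a)|\le\sqrt n(|a|+n)+\frac12$. It follows that each of these $2w\le b$ affine functions has coefficient vector $c\in[-2n,2n]^d$. We realize it as the linear buyer $\frac12\mathbf 1+c/(8n)\in[\frac14,\frac34]^d$. This divides differences between valuations by $8n$, and every refusal in a region costs at least $1/4$.

**The regions do not interact.** Let $x$ lie in region $j'\ne j$, and put $\lambda=|x-z_j|\ge3h/4$. Then

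$$\tau_{j'}(x)-\tau_j(x)=\frac{\lambda^2-|x-z_{j'}|^2}2\ge\frac49\lambda^2\ge\frac{h\lambda}3.$$

The point $a=4n(x-z_j)/h$ has $|a|\ge3n$, so $\psi_{I_j}(a)\le\frac32\sqrt n|a|$ and $\phi_j(x)-\tau_j(x)\le h\lambda/3$. Thus the buyers of region $j$ do not affect values in any other region.

Within region $j$, the value equals the visible buyer's value before block $I_j$. In block $I_j$ it is higher by $\epsilon=h^2/(288n^3r^2)$. Since $L\ge T/(4w\mu)$, $h\ge w^{-1/n}/2$ and $r\le3\mu^{1/(n+1)}$, the definition of $\mu$ gives $L\epsilon=\Omega(\mu/n^3)$.

**Regret in one region.** Fix the algorithm's random bits and all indices other than $I_j$. Consider the run in which $\phi_j$ is absent, and let $S$ be the set of blocks of region $j$ containing a refusal. The actual run agrees with this run before block $I_j$. If $I_j\notin S$, it also agrees throughout that block.

- **Case 1:** $|S|\le m/2$. With probability at least $1/2$ we have $I_j\notin S$, and then the algorithm loses at least $L\epsilon$ in block $I_j$.

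- **Case 2:** $|S|>m/2$. The expected number of blocks of $S$ before $I_j$ is at least $\frac1m\binom{|S|}2\ge m/16$. Each costs at least $1/4$.

In both cases the region contributes expected regret $\Omega(\mu/n^3)$. Summing over the $w$ regions gives $\Omega(\rho(\bar b)/n^3)$ on average over the population, and hence for some population. $\square$

## 4 Contextual Pricing for Populations of Buyers

We begin with the linear buyers of the introduction.

**Corollary 9.** *An algorithm that knows only $d$ and $T$ has expected regret $O(d^3\log^4(2\bar b)\rho(\bar b))$ against every population of at most $b$ linear buyers. For fixed $d$ it runs in time polynomial in $T$.*

*Proof.* Price the zero item at zero. Divide every other item and its price by the item's $\ell_1$ norm, which costs a factor of at most $d$ in regret. A normalized item is determined by its first $n$ coordinates, a point of $X=\{x\in[0,1]^n:\sum_i x_i\le1\}$. Its value is

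$$f(x)=\max_{v\in P}\Big(v_d+\sum_{i\le n}(v_i-v_d)x_i\Big).$$

This function is admissible. For finite $b$, rounding the buyers down gives a $1/T$-approximation of size at most $b$ in $\mathcal L$. Apply Theorem 6 with $\Theta=\mathcal L$ and $k=3d$, and use $\log^4(6d\bar b)=O(\sqrt d\log^4(2\bar b))$. The proof of that theorem shows that every budget is $O(dT\log(dT))$. So for fixed $d$, the numbers of types and cells are polynomial in $T$. $\square$

Linearity plays little role in this reduction.

**Corollary 10.** *Let $V:[0,1]^m\times[0,1]^n\to[0,1]$ be a known $C^2$ function. Suppose an item $x\in[0,1]^n$ has value $\max_{\theta\in P}V(\theta,x)$, for an unknown compact set $P$ of at most $b$ parameters. Then expected regret $O_V(\log^4(2\bar b)\rho(\bar b))$ is achievable without knowing $b$.*

*Proof.* Choose $\kappa,\Lambda\ge1$ so that $\tilde V=(V+\kappa|x|^2)/\Lambda$ is convex in $x$, has values in $[0,1]$, and has $x$-gradient in $[-1,1]^n$. Let $f$ be the supremum of the tangent planes of the functions $\tilde V(\theta,\cdot)$ with $\theta\in P$. Then $f$ is admissible and equals $\max_{\theta\in P}\tilde V(\theta,\cdot)$ on the cube.

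Implement a price $y$ for $f$ by posting $\max\{0,\Lambda y-\kappa|x|^2\}$. The feedback is the same, and the lost revenue is at most $\Lambda$ times the loss. Add to $\mathcal L$ the functions $\tilde V(\theta,\cdot)-1/(2T)$, with $\theta$ in a grid fine enough to approximate every $\tilde V(\theta',\cdot)$ within $1/(2T)$. This needs $O_V(T^m)$ functions, so Theorem 6 applies with $k=O_V(1)$. $\square$

Finally, we show that the lower bound depends on the seller not knowing who bought.

**Proposition 11.** *Suppose there are $b$ named linear buyers, and every sale reveals the name of a buyer with the highest value. Then regret $O(b^2d^3\log(bdT))$ is achievable.*

*Proof.* We use the following bound of Cohen, Lobel and Paes Leme [2]. Start the ellipsoid method from a ball of radius $\sqrt D$ in $\mathbb R^D$. If it makes central cuts only along linear forms of norm at most $2$ whose width on the current ellipsoid exceeds $1/T$, then it makes $O(D^2\log(DT))$ cuts.

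Normalize items as in Corollary 9. Maintain an ellipsoid with center $c$ containing $v=(v_1,\dots,v_b)\in\mathbb R^{bd}$. Write $L_j(v)=\langle v_j,x_t\rangle$, and let $i$ maximize $L_i(c)$. Post $L_i(c)$ if the width of $L_i$ exceeds $2/T$, and $L_i(c)-2/T$ otherwise, replacing negative prices by $0$.

A refusal occurs only in the first case, and gives the cut $L_i(v)\le L_i(c)$. Suppose instead that buyer $j$ is named. If $L_j-L_i$ has width more than $1/T$, cut using $(L_j-L_i)(v)\ge0\ge(L_j-L_i)(c)$. If not, there are two possibilities.

- The width of $L_i$ exceeds $2/T$. Then the width of $L_j$ exceeds $1/T$, and we cut using $L_j(v)\ge L_i(c)\ge L_j(c)$.
- The width of $L_i$ is at most $2/T$. Then $L_j(v)\le L_i(c)+3/T$, so the loss is at most $5/T$.

Every round therefore makes a permitted cut or has normalized loss at most $5/T$. $\square$

Our bounds for anonymous buyers differ by a factor of $O(d^6\log^4(2\bar b))$, and our algorithm takes time exponential in $d$. We do not know the exact dependence on $d$, or whether a deterministic algorithm attains the same rates for all $b$.

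## References

[1] E. M. Bronshteyn and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 1975.

[2] M. C. Cohen, I. Lobel and R. Paes Leme. Feature-based dynamic pricing. *Management Science*, 2020.

[3] R. Cosson, F. Fusco, A. Gupta, S. Leonardi, R. Paes Leme and M. Russo. Contextual search and bilateral trade with a trace-square-root potential. arXiv:2611.09615, 2026.

[4] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 1974.

[5] D. P. Helmbold, N. Littlestone and P. M. Long. Apple tasting. *Information and Computation*, 2000.

[6] R. Kleinberg and T. Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *FOCS*, 2003.

[7] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.

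[8] A. Liu, R. Paes Leme and J. Schneider. Optimal contextual pricing and extensions. *SODA*, 2021.

[9] T. Lykouris, S. Nietert, P. Okoroafor, C. Podimata and J. Zimmert. Contextual dynamic pricing with heterogeneous buyers. arXiv:2512.09513, 2025.

[10] J. Mao, R. Paes Leme and J. Schneider. Contextual pricing for Lipschitz buyers. *NeurIPS*, 2018.

[11] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 1962.

[12] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 1965.

[13] R. Paes Leme and J. Schneider. Contextual search via intrinsic volumes. *FOCS*, 2018.

[14] V. Raman, U. Subedi, A. Raman and A. Tewari. Apple tasting: Combinatorial dimensions and minimax rates. *COLT*, 2024.

[15] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

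## A Omitted proofs

### Proof of Lemma 3

Assume the ladder has length $m\ge1$. Then $\delta\le2n$. Put $r=\sqrt{\delta/(4n)}$, so that $r\le1$ and $r^2\le\delta/2$.

**The potential.** Let $U_i$ be the pointwise supremum, possibly infinite, of the affine functions $\ell$ with $\ell(x_j)\le F(x_j)$ for all $j\le i$. Then $U_1\ge U_2\ge\dots\ge F$ and $U_i(x_i)=F(x_i)$. For a function $G$, write

$$G^\circ(z)=\inf_x\big(G(x)+\tfrac12|x-z|^2\big)$$

for its Moreau envelope [12]. This operation preserves order, so the functions $D_i=U_i^\circ-F^\circ$ are nonnegative and nonincreasing in $i$. On $Z=[-3,3]^n$ we have

$$D_1(z)\le F(x_1)+\tfrac12|z-x_1|^2\le9n.$$

Hence the potential $\Phi_i=\int_Z\sqrt{D_i}$ satisfies $\Phi_1\le3\sqrt n\,6^n$.

**One step.** Fix $i\ge2$ and write $z=x_i+y$. Taking $x=x_i$ in the infimum gives

$$U_i^\circ(z)\le F(x_i)+\tfrac12|y|^2.\tag{1}$$

For an affine function $\ell$ with slope $s'$, direct minimization gives

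$$\ell^\circ(z)=\ell(x_i)+\tfrac12|y|^2-\tfrac12|y-s'|^2.\tag{2}$$

Let $s$ be the slope of $\ell_i$, and let $\ell^*$ be a tangent of $F$ at $x_i$, with slope $s^*$. Put $\sigma=\min\{|s-s^*|,1\}$. Let $\Sigma$ be the segment of length $\sigma/2$ starting at $s$ and pointing toward $s^*$, and let $Y$ be the set of points within distance $r$ of $\Sigma$. Note that $x_i+Y\subseteq Z$.

Take $y\in Y$, and $s'\in\Sigma$ with $|y-s'|\le r$. We can write $s'=(1-\lambda)s+\lambda s^*$ with $0\le\lambda\le1/2$. The affine function $(1-\lambda)\ell_i+\lambda\ell^*$ has slope $s'$, lies below $U_{i-1}$, and is at least $F(x_i)+\delta/2$ at $x_i$. By (1) and (2),

$$D_{i-1}(z)-D_i(z)\ge\frac\delta2-\frac{r^2}2\ge\frac{r^2}2.$$

Applying (2) to $\ell^*\le F$ and using (1) again gives

$$D_i(z)\le\tfrac12|y-s^*|^2\le\tfrac12(|s-s^*|+r)^2.$$

We use this bound if $|s-s^*|\le1$, and the bound $D_i\le9n$ otherwise. In either case $D_i(z)+r^2/2\le10n(\sigma+r)^2$. Therefore

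$$\sqrt{D_{i-1}(z)}-\sqrt{D_i(z)}\ge\frac{r^2/2}{2\sqrt{D_i(z)+r^2/2}}\ge\frac{r^2}{4\sqrt{10n}\,(\sigma+r)}.$$

The set $Y$ contains a box with $n-1$ sides of length $2r/\sqrt n$ and one side of length $\sigma/2+2r/\sqrt n\ge(\sigma+r)/(2\sqrt n)$. When we integrate over this box, the factor $\sigma+r$ cancels:

$$\Phi_{i-1}-\Phi_i\ge\frac1{32\sqrt{10}}\Big(\frac{2r}{\sqrt n}\Big)^{n+1}=\frac1{32\sqrt{10}}\Big(\frac\delta{n^2}\Big)^{\frac{n+1}2}.$$

**Summing.** Since $\Phi_m\ge0$ and $36n^2/\delta\ge1$,

$$m\le1+16\sqrt{10n}\Big(\frac{36n^2}\delta\Big)^{\frac{n+1}2}\le52\sqrt n\Big(\frac{36n^2}\delta\Big)^{\frac{n+1}2}.$$

The lemma follows from $52\sqrt n\le52^{(n+1)/2}$. $\square$

### Proof of Lemma 4

Consider two tangents at points of the same cube $Q$, with slopes in the same cube $A$. Their difference is nonnegative at one of the points and nonpositive at the other, and its slope lies in $[-2h,2h]^n$. So

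$$\text{the two tangents differ by at most }2nh^2\text{ on }Q.\tag{3}$$

**(a)** There are $g^{2n+2}\le w^4$ cells. If $g=1$ we are done, so assume $g>1$. Index the cubes $Q$ and $A$ by their grid positions $i,a\in\{0,\dots,g-1\}^n$, and group the live cells by the vector $i+a$. There are at most $(2g)^n$ groups.

Take two live cells in one group, witnessed by tangents at $x,x'$ with slopes $s,s'$. Convexity gives $\langle x-x',s-s'\rangle\ge0$. Hence

$$|x-x'|\le|(x+s/2)-(x'+s'/2)|\le2h\sqrt n.$$

Within a group, each coordinate of $i$ therefore takes at most $2\sqrt n+2\le4\sqrt n$ values, and $i$ determines $a$. By (3), each pair $(Q,A)$ is live with at most two intervals $I$. The number of live cells is thus at most

$$2(2g)^n(4\sqrt n)^n\le(16\sqrt n\,g)^n\le w.$$

**(b)** Choose one witnessing tangent from each live cell. By (3), their maximum is within $2nh^2\le2^{11}n^2w^{-2/n}$ of $f$ on $X$. Their coefficients lie in $[-d,d]$, so we can round them down to $\mathcal L$.

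**(c)** Let $\ell_0$ be a tangent witnessing that the cell is live. Substitute $x=z_Q+h\xi$, subtract $\ell_0$ from every function, and divide by $2h^2$. This turns $f$ into a nonnegative convex function. The given ladder becomes one with margin $\delta=\epsilon/(2h^2)$, points in $[-\frac12,\frac12]^n$, and slopes in $[-1,1]^n$.

Since $(\ell_i-\ell_0)(x_i)\le3nh^2+nh^2$, the rescaled heights are at most $2n$. Lemma 3 gives $m\le(4000n^2h^2/\epsilon)^{(n+1)/2}$. Now use $h^2\le2^{10}nw^{-2/n}$. $\square$

### Proof of Lemma 5

If step 1 applies, the loss is at most $T<R\log_2(2W)$. Assume it does not. All counts below refer to one phase, and all expectations are conditional on its start.

Write $\Delta_t=f(x_t)-p_t$. Call an alarm round at level $w$ *low* if $\Delta_t<0$, *near* if $0\le\Delta_t<\epsilon_w$, and *high* if $\Delta_t\ge\epsilon_w$. This classification is determined before the round's coin flip.

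Tangents are always unrefuted, so for every level $w$,

$$\Delta_t\ge3\epsilon_w\ \Longrightarrow\ \text{a live cell of level }w\text{ fires}.\tag{4}$$

**Step 1: low and high rounds.** The types with $V(x_t)>p_t$ weigh less than $1$, so a promotion adds less than $\alpha$ to the total weight of the types. A refused base price is positive, so a deletion removes weight at least $1$. There are therefore at most $1+\alpha W=1+R$ deletions.

A low round causes a deletion with probability $1/2$, and a high round causes a promotion with probability $1/2$. So in expectation there are at most $2(1+R)\le3R$ low rounds and at most $2W\le R$ high rounds.

**Step 2: near refusals form ladders.** A *near refusal* at level $w$ is a near round at that level in which $p_t+\epsilon_w$ is posted. We claim that each live cell of level $w$ fires in at most $R/w$ of these rounds.

Let $\ell_t$ witness the cell's firing in such a round $t$. Then

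$$\ell_t(x_t)\ge p_t+3\epsilon_w>f(x_t)+2\epsilon_w.$$

For an earlier such round $s$, the function $\ell_t$ is unrefuted, so

$$\ell_t(x_s)\le p_s+\epsilon_w\le f(x_s)+\epsilon_w.$$

Thus the pairs $(x_t,\ell_t-\epsilon_w)$ form an $\epsilon_w$-ladder for $f$. We have $\epsilon_w=R^2/(Tw)$ and $R\ge2^{11}n^2\rho(w)$. By Lemma 4(c), the ladder has length at most

$$\Big(\frac{w^{1-2/n}\,T}{\rho(w)^2}\Big)^{\frac{n+1}2}=\frac{\rho(w)}w\le\frac Rw.$$

In particular, the expected number of near rounds at level $1$ is at most $2R$.

**Step 3: the cell weights.** Fix a level $w\ge2$. Let $G_w$ be the expected number of doubling rounds at this level, and $N_w$ the expected number of near rounds. Let $U$ be the final total weight of its cells.

In an alarm round at this level, $\gamma\le w/R\le1/2$ and $u_w\gamma=w/R$. The total weight changes only in the following ways.

- A doubling adds less than $1$, since it occurs in a quiet round.
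- A low round adds $u_w(\cosh\gamma-1)\le w/R$ in expectation.
- A near round removes $\frac12u_w(1-e^{-\gamma})\ge w/(4R)$ in expectation.

The initial weight is $1$, so Step 1 gives

$$0\le\mathbb E[U]\le G_w+4w-\frac w{4R}N_w.\tag{5}$$

Next consider the sum, over the live cells of this level, of $\ln(\text{current weight}/\text{initial weight})$. Each doubling raises it by at least $\ln2$, by (4). A low round leaves it unchanged in expectation. By Step 2, near refusals lower each term by at most $(R/w)(w/R)=1$ in total.

There are at most $w$ live cells, and each has initial weight at least $w^{-4}$ and final weight at most $U$. Jensen's inequality and (5) give

$$G_w\ln2-w\le w\ln\big(w^4(G_w+4w)\big)\le w(5\ln w+\ln4)+\frac{G_w}4.$$

Solving for $G_w$ and substituting into (5), we get

$$G_w=O(w\log(2w)),\qquad N_w=O(R\log(2w)).\tag{6}$$

Steps 1–3 show that the expected number of alarm rounds, and hence their expected loss, is $O(R\log^2(2W))$.

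**Step 4: quiet rounds.** In expectation, at most $qT\log_2(2W)=R\log_2(2W)$ quiet rounds post a price other than $p_t$. At most $1+R$ post $p_t$ and are refused. Each remaining quiet round loses $\Delta_t$.

The cell of level $1$ always has weight $1$. By (4), every quiet round therefore has $\Delta_t<3\epsilon_1$. Since $\epsilon_{w/2}=2\epsilon_w$, such a round satisfies

$$\max\{\Delta_t,0\}\le q+3\epsilon_W\mathbf 1\{\Delta_t\ge q\}+\sum_{\text{levels }w\ge2}6\epsilon_w\mathbf 1\{\Delta_t\ge3\epsilon_w\}.$$

A quiet round with $\Delta_t\ge q$ causes a promotion with probability $q$, so the expected number of these rounds is at most $W/q$. Similarly, the expected number of quiet rounds with $\Delta_t\ge3\epsilon_w$ is $G_w/q$. By (6) and $\epsilon_w/q=R/w$, the expected sum of the right-hand side over quiet rounds is at most

$$R+3R+\sum_{\text{levels }w\ge2}\frac{6R}wG_w=O(R\log^2(2W)).\qquad\square$$

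### Proof of Theorem 6

Let $W^*$ be the least power of two with $W^*>3k\bar b\log_2(2W^*)$. Then $W^*=O(k\bar b\log(2k\bar b))$. We show that the phase with this budget, if it is reached, lasts until round $T$. Below, $R$, $q$ and $\alpha$ are the parameters of that phase.

First, there is an $\eta$-approximation $B$ with $|B|\le\bar b$ and $\eta<q$. If $\bar b=b$, this is the hypothesis, because $q\ge2/T$. Otherwise $\bar b=T^{n/(n+2)}$ and $\rho(W^*)\ge\rho(\bar b)=\bar b$. Then

$$q\ge\frac2T+2^{11}n^2\,\bar b^{-2/n},$$

and Lemma 4(b) with $w=\bar b$ provides $B$.

The types in $B$ lie below $f$ on $X$, so they are never deleted. Every promotion has $f(x_t)\ge p_t+q$, since $\epsilon_w\ge q$ at every level. It therefore multiplies the weight of some type in $B$ by $\alpha$. A type is promoted only while its weight is below $1$, so each type in $B$ is promoted at most $\lceil\log_\alpha|\Theta|\rceil$ times.

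We have $\alpha W^*=R\ge dT^{1/3}$, and hence $|\Theta|\le(\alpha W^*)^{3k}$. As $\alpha\ge2$,

$$\lceil\log_\alpha|\Theta|\rceil\le3k\log_2(2W^*).$$

The phase thus has at most $3k\bar b\log_2(2W^*)<W^*$ promotions, as required.

There are at most $\log_2(2W^*)$ phases, and the parameter $R$ increases with the budget. By Lemma 5, the total expected loss is $O(R\log^3(2W^*))$. Finally, $\bar b\le\rho(\bar b)$ and $\rho(W^*)\le\rho(\bar b)\sqrt{W^*/\bar b}$, so

$$R=O\big((k+d^2\sqrt k)\log(2k\bar b)\,\rho(\bar b)\big).$$

Together with $\log(2W^*)=O(\log(2k\bar b))$, this proves the theorem. $\square$
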